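# The light cone of a general spatio-temporal factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the absence of a preferred past on a lattice, we ask in which directions the common component of a General Spatio-Temporal Factor Model (GSTFM) has a one-sided representation. We answer this for geometrically decaying loadings. First, we show that each lattice direction has either a one-sided representation with geometric decay or a white noise factor that is perfectly predictable from the remote past. Second, we prove that finitely many directions of the first kind can always be served by the same factors. Hence these directions form a convex cone identified by second moments, and half-plane representations combine into quarter-plane ones. Unless the model has finitely many lags, the cone lies in a half-space. Third, we show that the total predictability of the shocks is a convex function of the direction, with integer or infinite values. The results are sharp. Every convex set of directions occurs, and in dimension at least two every set occurs if the decay is only subexponential.

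*MSC:* 62H25, 62M40, 60G25, 60G60.

*Keywords:* factor models, random fields, one-sided representations, Wold decomposition, meromorphic continuation.

## 1. Introduction

### 1.1. Choosing a past on a lattice

Barigozzi, La Vecchia and Liu (2023), henceforth BLL, decompose a high-dimensional random field (rf) into an idiosyncratic component and a common component driven by $q$ white noise shocks. They point out that half-planes and quarter-planes lead to different Wold decompositions, and that nothing seems to favour one of them. Their representation theory therefore uses two-sided filters. For estimation, they assume filters that decay geometrically and are one-sided in time.

We ask whether the model itself selects a past. For a finite rf with a smooth nonsingular spectral density it does not, since every half-plane gives a one-sided representation. A common component, however, has a singular spectral density, and some half-planes may fail. Which sets of half-planes can work? If two of them work, with different shocks, does their intersection work?

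### 1.2. Contributions in brief

(i) We prove a dichotomy for a single direction (Theorem 4.1). Either the direction has a one-sided representation with geometric decay, and we call it regular, or an entire factor can be forecast without error.

(ii) Our main result links different directions (Theorem 5.1). It implies that the regular directions form a convex cone. It also implies that a moving average over a rational polyhedral cone with nonempty interior exists as soon as one exists over each bounding half-space (Corollary 5.2). The speed at which common shocks must propagate is therefore identified.

(iii) We measure how far ahead the shocks can be forecast. This horizon is an integer in regular directions, is infinite in the others, and is convex (Theorem 6.1).

(iv) We determine all possible sets of regular directions (Theorem 7.1). Under geometric decay they are exactly the convex sets. Under any subexponential bound they are arbitrary, in dimension at least two.

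### 1.3. Related work

The GSTFM extends the model of Forni and Lippi (2001). For time series, one-sided representations are studied by Hallin and Lippi (2013), by Forni et al. (2015) for rational spectra, and by Gersing (2024). The last paper assumes that the common component is purely non-deterministic and shows, under a minimum-phase condition, that its innovations lie in the past of the data. We study that assumption as the direction varies.

For a finite rank-deficient time series, Rozanov (1967) characterizes regularity by meromorphic continuation of ratios of spectral minors; see also Szabados (2020). Douglas, Shapiro and Shields (1970) show that a function holomorphic beyond the closed disc is either rational or cyclic for the backward shift. These are the one-variable antecedents of Theorem 4.1.

For rf, Helson and Lowdenslager (1958, 1961) treat a fixed half-plane. Soltani (1984) and Gawarecki, Mandrekar and Richard (2001) study quarter-plane moving averages of scalar fields. We know of no earlier result on the shape of the set of regular directions of a rank-deficient rf, even with two components.

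Our proofs borrow several tools. Lemma A.1 is the Hankel determinant argument of Kronecker and Levi (1910), applied to a family of functions. Splitting the Fourier series of a logarithm on a lattice goes back to Whittle (1954). Lemma A.3(i) is a Wiener–Hopf factorization. Lemma A.3(ii) is a matrix form of a theorem of Rudin (1969, Section 3.5), proved by an iteration in the style of Aleksandrov (1982). The integer in Theorem 6.1 is an index in the sense of Avron, Seiler and Simon (1994).

### 1.4. Outline

Section 2 gives an example and Section 3 the setting. Sections 4–6 treat one direction, several directions and the forecast horizon. Section 7 establishes sharpness, and Section 8 concludes. Proofs are in the appendices.

### 1.5. Notation

For $k\in\mathbb Z^d$, let $|k|=\sum_i|k_i|$, $z^k=\prod_i z_i^{k_i}$ and $L^ku_s=u_{s-k}$. The torus $\mathbb T^d$ carries normalized Lebesgue measure, and $\dagger$ denotes the conjugate transpose. A function $a(z)=\sum_k a_kz^k$ on $\mathbb T^d$ defines the filter $a(L)$.

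We write $\mathcal A$ for the functions, scalar or matrix, whose coefficients decay geometrically. Equivalently, they are holomorphic near $\mathbb T^d$.

A *direction* is a vector $\nu\in\mathbb Z^d$ whose entries have greatest common divisor one. We set
$$\operatorname{ord}_\nu a=\inf\{\langle k,\nu\rangle:a_k\ne0\}.$$
A set of directions is *convex* if it contains every direction that is a nonnegative linear combination of finitely many of its elements.

## 2. Motivating example

Let $d=3$, with time as the third coordinate, and let $u$ be a scalar white noise. Consider
$$x_{\ell s}=\chi_{\ell s}+\xi_{\ell s},\qquad \chi_{\ell s}=a_\ell\sum_{j\ge0}\alpha_\ell^j\,p_j(L)u_s .$$
The $\xi_{\ell s}$ are orthonormal and orthogonal to $u$. The $a_\ell$ are standard normal and the $\alpha_\ell$ are uniform on $[0.5,0.8]$. All these parameters are drawn independently and then held fixed. We compare two choices of $p_j$.

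- **Model I:** $p_j=(z_3W)^j$, where $W=(z_1+z_1^{-1}+z_2+z_2^{-1})/4$. Each common component is a space-time autoregression, and shocks travel one site per period.
- **Model II:** $p_j=\sum_{|k|=j}z^k$. This is the simulation design called Model (a) in Section 8 of BLL, with one factor.

Suppose we observe $n$ series on the half-space $\langle s,\nu\rangle\le -t$ and forecast $\chi_{\ell0}$ linearly.

**Proposition 2.1.** *The following hold almost surely.*

*(i) In Model I, if $\nu_3\ge\max(|\nu_1|,|\nu_2|)$, the variance of the best forecast decays geometrically in $t$, uniformly in $n$.*

*(ii) In all other directions of Model I, and in every direction of Model II, the mean square forecast error tends to zero as $n\to\infty$, for every $t$.*

Thus the forecasting behaviour of Model I changes exactly at the propagation speed of its shocks. No single series reveals this speed: by Lemma A.3(ii), each $\chi_\ell$ alone is a moving average over any cone with nonempty interior. Model II has no representation that is one-sided in time, whichever shocks are used. It therefore lies outside Assumption 6.1 of BLL.

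## 3. Basic setting

Let $d\ge1$ and $q\ge1$. A $q$-GSTFM has the form
$$x_{\ell s}=\chi_{\ell s}+\xi_{\ell s},\qquad \chi_{\ell s}=b_\ell(L)u_s,\qquad \ell\in\mathbb N,\ s\in\mathbb Z^d .$$
Here $u$ is a $q$-dimensional orthonormal white noise and the $b_\ell$ are $1\times q$ two-sided filters. The rf $\xi$ is orthogonal to $u$, and the spectral density of its first $n$ components is bounded uniformly in $n$. The $q$-th spectral eigenvalue $\lambda^\chi_{nq}$ of the first $n$ common components diverges almost everywhere.

**Assumption 3.1.** There are $\rho\in(0,1)$ and finite constants $C_\ell$ such that $\|b_{\ell,k}\|\le C_\ell\rho^{|k|}$ for all $\ell$ and $k$.

**Assumption 3.2.** For every $z\in\mathbb T^d$, the rows $b_\ell(z)$ span $\mathbb C^q$.

Both follow from Assumptions 6.1–6.3 of BLL. Unlike BLL, we impose no one-sidedness.

**Definition 3.1 (Regular direction).** Let
$$\mathcal H^\nu_t=\overline{\operatorname{span}}\{\chi_{\ell s}:\ell\in\mathbb N,\ \langle s,\nu\rangle\le t\},\qquad \mathcal H^\nu_{-\infty}=\bigcap_t\mathcal H^\nu_t .$$
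The direction $\nu$ is *regular* if $\mathcal H^\nu_{-\infty}=\{0\}$.

Regularity depends only on the covariances of $\chi$. These are determined by the covariances of $x$ (BLL, Corollary 4.2).

**Remark 3.1.** As in BLL, variables may be complex. Theorems 4.1, 5.1 and 6.1 use only Assumptions 3.1 and 3.2, so they also apply to finite-dimensional rf of deficient rank.

## 4. One-sided representations: one direction

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the following are equivalent.*

*(i) The direction $\nu$ is regular.*

*(ii) There is a $q$-dimensional orthonormal white noise $v$ such that $\chi_\ell=c_\ell(L)v$, with square-summable $c_\ell$ and $\operatorname{ord}_\nu c_\ell\ge0$ for all $\ell$.*

*(iii) Part (ii) holds with $\|c_{\ell,k}\|\le C\,C_\ell\,\rho_1^{|k|}$, where $C$ and $\rho_1<1$ do not depend on $\ell$.*

*If they fail, there is a scalar white noise $\eta$ of unit variance with $\eta_s\in\mathcal H^\nu_{-\infty}$ for all $s$. If moreover $q=1$, every $\chi_{\ell s}$ belongs to $\mathcal H^\nu_{-\infty}$.*

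The dichotomy is visible in the noisy observations. Call the loadings *recurrent* if each $b_\ell$ is the $L^2$ limit of a subsequence of $(b_j)$. This holds almost surely for i.i.d. loadings, since each draw lies in the support of their law. Let $\Pi_{n,t}$ be the projection on the closed span of $\{x_{\ell s}:\ell\le n,\ \langle s,\nu\rangle\le-t\}$.

**Corollary 4.2.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) If $\nu$ is regular, then $\sup_n\operatorname{Var}(\Pi_{n,t}\chi_{\ell0})$ decays geometrically as $t\to\infty$.*

*(ii) If $\nu$ is not regular and the loadings are recurrent, then $\Pi_{n,t}\eta_0\to\eta_0$ in mean square as $n\to\infty$, for every $t$. If $q=1$, the same holds for each $\chi_{\ell0}$.*

## 5. One-sided representations: several directions

The shocks in Theorem 4.1 depend on the direction. Our main result shows that one set of factors serves several directions at once.

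**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. The directions $\nu_1,\dots,\nu_m$ are all regular if and only if there are an integer $R$ and a $q\times q$ matrix $\gamma$, with $\gamma,\gamma^{-1}\in\mathcal A$, such that the factors $F=\gamma^{-1}(L)u$ and loadings $c_\ell=b_\ell\gamma$ satisfy*
$$\chi_{\ell s}=c_\ell(L)F_s,\qquad \operatorname{ord}_{\nu_i}c_\ell\ge-R\quad\text{for all }\ell\text{ and }i. \tag{1}$$

**Corollary 5.2.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) The set of regular directions is convex.*

*(ii) Let $K=\{k\in\mathbb R^d:\langle k,\nu_i\rangle\ge0,\ i\le m\}$ have nonempty interior. There is a representation*
$$\chi_{\ell s}=\sum_{k\in K\cap\mathbb Z^d}c_{\ell,k}v_{s-k},\qquad\ell\in\mathbb N,$$
*with square-summable coefficients and a $q$-dimensional orthonormal white noise $v$, if and only if $\nu_1,\dots,\nu_m$ are regular.*

*(iii) Exactly one of the following holds.*

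- *Every direction is regular, and $\chi_\ell=c_\ell(L)F$ with $F$ as in Theorem 5.1 and all $c_\ell$ supported on one finite set of lags.*
- *There is a nonzero $e\in\mathbb R^d$ such that no direction with $\langle e,\nu\rangle<0$ is regular.*

Part (ii) settles the choice between half-planes and quarter-planes as far as existence is concerned. In Model I it shows that $\{|k_1|+|k_2|\le k_3\}$ is the smallest such cone that supports a moving average representation. This is the light cone of the title.

**Remark 5.1.** For $d=1$, part (iii) characterizes the finite distributed lag model used, for instance, by Bai and Ng (2007). Under our assumptions, a general dynamic factor model has that form exactly when it is regular both forwards and backwards. Hence a causal model with an infinite-dimensional factor space always has a factor determined by the remote future.

## 6. The forecast horizon

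Let $\pi_\nu(t)=\mathrm E\|\operatorname{proj}(u_0\mid\mathcal H^\nu_{-t})\|^2\in[0,q]$. This is the part of the variance of a shock that is known $t$ steps in advance.

**Definition 6.1 (Horizon).** The horizon in direction $\nu$ is
$$h(\nu)=\sum_{t\ge1}\pi_\nu(t)-\sum_{t\le0}\bigl(q-\pi_\nu(t)\bigr).$$

The first sum measures anticipation and the second measures delay. We show in Appendix D that the second is finite. For the pure lag $\chi_{\ell s}=u_{s-k}$, we have $h(\nu)=-\langle k,\nu\rangle$.

**Theorem 6.1.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) If $\nu$ is regular, $h(\nu)$ is an integer. Otherwise $h(\nu)=+\infty$.*

*(ii) If the direction $\nu$ equals $\sum_i a_i\nu_i$ with $a_i>0$, then $h(\nu)\le\sum_i a_ih(\nu_i)$.*

*(iii) Passing to other shocks for which the assumptions hold adds to $h$ a function $\langle\kappa,\cdot\rangle$ with $\kappa\in\mathbb Z^d$.*

*(iv) If $q=1$, the factor in Theorem 5.1 can be chosen so that, for all $i$ and $t$,*
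$$\mathcal H^{\nu_i}_t=\overline{\operatorname{span}}\{F_s:\langle s,\nu_i\rangle\le t+h(\nu_i)\}.$$

So $h$ is identified up to a linear function. With one factor, part (iv) reduces the prediction problems of the panel, in any finite set of regular directions, to those of a single scalar rf.

## 7. Sharpness

**Theorem 7.1.** *Let $\mathcal S$ be a set of directions.*

*(i) If $\mathcal S$ is convex, it is the set of regular directions of a $1$-GSTFM with $|b_{\ell,k}|\le2^{-|k|}$.*

*(ii) Let $d\ge2$, and let $\omega(j)>0$ satisfy $\omega(j)^{1/j}\to1$. Then $\mathcal S$, convex or not, is the set of regular directions of a $1$-GSTFM with rational loadings and $|b_{\ell,k}|\le\omega(|k|)$.*

*In both cases the loadings have real coefficients, are recurrent, and satisfy Assumption 3.2. Moreover, $\lambda^\chi_{n1}/n$ converges uniformly to a positive continuous function.*

For example, take $\omega(j)=\exp\{-j/\log(2+j)\}$ and $\mathcal S=\{(1,0),(0,1)\}$. The resulting panel has two half-plane representations and no quarter-plane representation.

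## 8. Conclusions and further developments

Under geometric decay, a spatio-temporal factor model selects a convex cone of admissible pasts. Inside the cone, long-range forecasts are useless. Outside it, a factor is perfectly predictable. No subexponential bound on the loadings preserves this geometry.

Our results are population statements about lattice directions. We have not treated half-spaces with irrational normals, and we do not estimate the cone from a finite sample. The shocks we construct are uncorrelated but need not be independent, and the coefficients in Corollary 5.2(ii) are only shown to be square-summable.

## Appendix A. Preparatory results

We use four known facts.

- **(F1)** Let $D$ be an open disc. A meromorphic function on $D^2$ minus a smaller closed concentric bidisc extends meromorphically to $D^2$ (Levi, 1910).
- **(F2)** A meromorphic function on $D^2$ is a quotient of two holomorphic functions whose germs are coprime at every point (Gunning and Rossi, 1965, Chapter VIII).
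- **(F3)** Let $\Lambda\subset\mathbb Z^d$. If an invertible operator on $\ell^2(\Lambda)^q$ has entries decaying geometrically away from the diagonal, so does its inverse (Jaffard, 1990).
- **(F4)** Let a closed subspace of $L^2(\mathbb T\times\mathbb T^{d-1})^q$ be spanned by countably many functions $a_j(w,y)$ and their products with all Laurent monomials in $y$. The projection on it acts, for almost every $y$, as the projection on the closed span of the $a_j(\cdot,y)$ (Helson, 1964).

Given $\nu$, a change of basis of $\mathbb Z^d$ makes $\langle k,\nu\rangle=k_1$. We then write $z=(w,y)$ and call these coordinates *adapted*. If $d=1$, the variable $y$ is absent.

### A.1. Denominators

Let $\mathcal F$ be a countable family of scalar functions, holomorphic on a common neighbourhood of $\mathbb T^d$. In adapted coordinates they are holomorphic on $\mathbb A^d$, where $\mathbb A=\{r<|w|<1/r\}$ for some $r<1$. Put $D=\{|w|<1/r\}$.

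Fix $y\in\mathbb A^{d-1}$. The polynomials $Q(w)$ for which every $Q\phi(\cdot,y)$, $\phi\in\mathcal F$, extends holomorphically to $D$ form an ideal. If it is nonzero, we call its monic generator the *denominator at $y$*. Its roots are the poles of the continued functions, each counted with the largest order that occurs. They lie in $|w|\le r$.

We call $\mathcal F$ *$\nu$-finite* if a denominator exists for all $y$ in a subset of $\mathbb T^{d-1}$ of positive measure.

**Lemma A.1.** *Let $\mathcal F$ be $\nu$-finite. There is a polynomial $P(w,y)$, monic of some degree $R$ in $w$ and with coefficients holomorphic on $\mathbb A^{d-1}$, with the following properties.*

*(i) Each $P\phi$ extends holomorphically to $D\times\mathbb A^{d-1}$.*

*(ii) $P(\cdot,y)$ is the denominator at $y$ outside the zero set of a holomorphic function $\Delta\not\equiv0$.*

*(iii) $P=w^Re^{g_\nu}$ near $\mathbb T^d$, where $g_\nu\in\mathcal A$ has coefficients supported on $\langle k,\nu\rangle<0$.*

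*Proof.* Write $\phi=\sum_j\phi_j(y)w^j$. Let $V_j(y)$ be the column with entries $\phi_{-i-j}(y)$, indexed by $i\ge1$ and $\phi\in\mathcal F$. A polynomial $\sum_jQ_jw^j$ belongs to the ideal at $y$ exactly when $\sum_jQ_jV_j(y)=0$.

For some $R$, the columns $V_0,\dots,V_R$ are dependent on a subset of $\mathbb T^{d-1}$ of positive measure. Their minors of order $R+1$ are holomorphic, so they vanish identically. Take the least $R$ for which they vanish identically. Let $\Delta\not\equiv0$ be a minor of order $R$ of $V_0,\dots,V_{R-1}$, with $\Delta=1$ if $R=0$.

Where $\Delta\ne0$, the denominator has degree $R$, and its coefficients are holomorphic by Cramer's rule. They are bounded because the roots lie in $|w|\le r$. Riemann's removable singularity theorem extends them to $\mathbb A^{d-1}$. The linear relation and the bound on the roots persist by continuity. This proves (i) and (ii).

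For (iii), take $g_\nu=-\sum_{j\ge1}\sigma_j(y)w^{-j}/j$, where $\sigma_j$ is the sum of the $j$-th powers of the roots. Each $\sigma_j$ is holomorphic and bounded by $Rr^j$. ∎

### A.2. Gluing the denominators

The next lemma is the step that links different directions.

**Lemma A.2.** *If $\mathcal F$ is $\nu_i$-finite for $i=1,\dots,m$, there is $g\in\mathcal A$ with $\operatorname{ord}_{\nu_i}(g-g_{\nu_i})\ge0$ for all $i$.*

*Proof.* It suffices to show, for any two of the directions $\mu$ and $\nu$, that
$$(g_\mu)_k=(g_\nu)_k\quad\text{whenever }\langle k,\mu\rangle<0\text{ and }\langle k,\nu\rangle<0. \tag{A.1}$$
Indeed, we can then set $g_k=(g_{\nu_i})_k$ if $\langle k,\nu_i\rangle<0$ for some $i$, and $g_k=0$ otherwise. Claim (A.1) is trivial for $\mu=\pm\nu$, so assume they are linearly independent.

*Step 1: reduction to two variables.* Let $N$ be a nonsingular integer matrix with first rows $\mu$ and $\nu$. Replace each $\phi=\sum\phi_kz^k$ by $\sum\phi_k\zeta^{Nk}$. In coordinates $(w,y)$ adapted to $\mu$, this substitution makes $y$ a surjective monomial function of $(\zeta_2,\dots,\zeta_d)$. It makes $w$ equal to $\zeta_1$ times a monomial in the same variables. Each slice is therefore only rescaled, and $e^{g_\mu}=\prod(1-\text{root}/w)$ undergoes the same substitution. The same holds for $\nu$. We may thus assume that $\mu$ and $\nu$ are the first two coordinate vectors.

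Let $P_1,\Delta_1$ and $P_2,\Delta_2$ be given by Lemma A.1, with a common $r$. Fix $(z_3,\dots,z_d)\in\mathbb T^{d-2}$ so that neither $\Delta_1$ nor $\Delta_2$ vanishes identically in the remaining variable. Almost every choice qualifies, so it suffices to prove (A.1) for the resulting functions of $(z_1,z_2)$.

*Step 2: reduction to one function.* Choose $z_1^0,z_2^0$ with $\Delta_1(z_2^0)\Delta_2(z_1^0)\ne0$. Consider a root of $P_1(\cdot,z_2^0)$ or of $P_2(z_1^0,\cdot)$. The elements of the linear span of $\mathcal F$ whose slice fails to have a pole of full order there form a proper subspace. Choose $\psi$ in the span and outside these finitely many subspaces.

Apply Lemma A.1 to $\{\psi\}$. By part (i) at $z_2^0$, the polynomial obtained has degree at least that of $P_1$. By part (ii), it divides $P_1$ for generic $z_2$. Hence $P_1(\cdot,z_2)$ is the denominator of $\psi(\cdot,z_2)$ for all $z_2\in\mathbb A$ outside a discrete set. The same holds for $P_2$.

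*Step 3: continuation.* The function $\psi$ is meromorphic on
$$(D\times\mathbb A)\cup(\mathbb A\times D)=D^2\setminus\{|z_1|\le r,\ |z_2|\le r\}.$$
By (F1) and (F2), $\psi=\tilde p/p$, with $\tilde p,p$ holomorphic and everywhere coprime on $D^2$. Since $P_1\psi$ is holomorphic on $D\times\mathbb A$, so is $P_1/p$.

For generic $z_2$, the function $p(\cdot,z_2)$ cancels the poles of $\psi(\cdot,z_2)$. It therefore vanishes at all roots of $P_1(\cdot,z_2)$, with multiplicity, and $(P_1/p)(\cdot,z_2)$ has no zero. No slice of $P_1/p$ vanishes identically, because $P_1$ is monic. Hurwitz's theorem then shows that $P_1/p$ has no zero on $D\times\mathbb A$.

Consequently, for some integers $a$ and $b$,
$$P_1/p=z_2^ae^{\tau_1},\qquad P_2/p=z_1^be^{\tau_2},$$
with $\tau_1$ holomorphic on $D\times\mathbb A$ and $\tau_2$ holomorphic on $\mathbb A\times D$. Eliminate $p$ on $\mathbb T^2$. The monomials cancel, by comparison of winding numbers, so $g_\mu-g_\nu-\tau_1+\tau_2$ is constant. Neither $\tau_1$ nor $\tau_2$ has a coefficient with both $k_1<0$ and $k_2<0$. This proves (A.1). ∎

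### A.3. Factorization

**Lemma A.3.** *Let $\Sigma\in\mathcal A$ be a $q\times q$ matrix, positive definite on $\mathbb T^d$.*

*(i) For each $\nu$, we have $\Sigma=\Phi\Phi^\dagger$ with $\Phi^{\pm1}\in\mathcal A$ and $\operatorname{ord}_\nu\Phi^{\pm1}\ge0$.*

*(ii) Let $\kappa\in\mathbb Z^d$ satisfy $\langle\kappa,\nu_i\rangle>0$ for $i\le m$, and let $R$ be given. Then $\Sigma=\Phi\Phi^\dagger$ almost everywhere, for a bounded $q\times q$ matrix $\Phi$ with $\operatorname{ord}_{\nu_i}\Phi\ge R$ for all $i$.*

*Proof.* Part (i). Let $T$ be the compression of multiplication by $\Sigma$ to columns with coefficients supported on $\langle k,\nu\rangle\le0$. It is positive and invertible. Define $a=T^{-1}I_q$ column by column. By (F3), $a\in\mathcal A$. By construction,
$$\operatorname{ord}_\nu a^\dagger\ge0,\qquad\operatorname{ord}_\nu(\Sigma a-I_q)\ge1.$$
The Hermitian matrix $a^\dagger\Sigma a$ has nonnegative order, so in adapted coordinates it depends only on $y$. It therefore equals $a_0(y)$, the coefficient of $w^0$ in $a$.

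Since $T$ commutes with monomials in $y$, multiplication by $a_0$ is a compression of $T^{-1}$. Hence $a_0\ge\|T\|^{-1}I_q$, and $a_0^{-1/2}\in\mathcal A$. Take $\Phi=\Sigma aa_0^{-1/2}$, whose inverse is $a_0^{-1/2}a^\dagger$.

Part (ii). Starting from $\Phi_0=0$, we construct Laurent polynomials $\Phi_j$ with three properties: they satisfy the order bounds, their increments are orthogonal, and the singular values of $\Sigma^{-1/2}\Phi_j$ lie in $(1-1/j,1)$ for $j\ge1$.

Given $\Phi_{j-1}$, put $X=\Sigma^{-1/2}\Phi_{j-1}$, so that $\sup\|X\|<1$. The matrix
$$\Psi(z,\zeta)=X+\zeta(I_q-XX^\dagger)^{1/2}(I_q+\zeta X^\dagger)^{-1}(I_q-X^\dagger X)^{1/2}$$
is unitary for $|\zeta|=1$. It is the characteristic function of the strict contraction $-X$ (Sz.-Nagy and Foiaş, 1970, Chapter VI).

With $\epsilon=1/(3j)$, the singular values of $X+(1-\epsilon)(\Psi-X)$ lie in a compact subset of $(1-1/j,1)$. The continuous function $(1-\epsilon)\Sigma^{1/2}(\Psi-X)$ contains only positive powers of $\zeta$. Let $Q(z,\zeta)$ be a Fejér mean of it, close enough to preserve the singular value bounds. Set
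$$\Phi_j(z)=\Phi_{j-1}(z)+Q(z,z^{N\kappa}).$$
For a large integer $N$, the increment satisfies the order bounds and shares no monomial with earlier increments.

The $\Phi_j$ are uniformly bounded and have orthogonal increments, so they converge in $L^2$. Their limit $\Phi$ satisfies the order bounds, and $\Sigma^{-1/2}\Phi$ is unitary almost everywhere. ∎

## Appendix B. Proof of results of Section 4

The map $a\mapsto a(L)u_0$ is an isometry from the rows in $L^2(\mathbb T^d)^q$ onto the closed span of $u$. Under it, $\mathcal H^\nu_{-t}$ corresponds to the closed span of $\{z^kb_\ell:\langle k,\nu\rangle\ge t\}$.

We first normalize the loadings. By compactness, there is $n_0$ such that the matrix $B$ with rows $b_1,\dots,b_{n_0}$ has rank $q$ on all of $\mathbb T^d$. Its left inverse $B^+=(B^\dagger B)^{-1}B^\dagger$ belongs to $\mathcal A$. Approximate $B^+$ by a Laurent polynomial $J$, so that $G=JB$ satisfies $\sup\|G-I_q\|<1/2$. Put $f_\ell=b_\ell G^{-1}$.

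By Assumption 3.1, the $f_\ell$ are holomorphic on a common neighbourhood of $\mathbb T^d$. Writing $J_\ell$ for the columns of $J$, we have
$$\sum_{\ell\le n_0}J_\ell f_\ell=I_q. \tag{B.1}$$
From now on, $\mathcal F$ is the family of entries of the $f_\ell$.

**Lemma B.1.** *For each $\nu$, either $\mathcal F$ is $\nu$-finite, or there is a row $a_*$ with $\|a_*\|=1$ almost everywhere such that $\eta_s=a_*(L)u_s\in\mathcal H^\nu_{-\infty}$ for all $s$.*

*Proof.* Use adapted coordinates. Let $M$ be the closed span of $\{z^kf_\ell:k_1\ge0\}$, so that $MG$ corresponds to $\mathcal H^\nu_0$. Let $(m_j)$ be a dense sequence in $M^\perp$.

Suppose first that, for almost every $z$, the rows $m_j(z)$ do not span $\mathbb C^q$. Gram–Schmidt gives a measurable row $a(z)$ orthogonal to all of them, which we scale so that $\|aG\|=1$. Then $z^ka\in M$ for every $k\in\mathbb Z^d$, and $a_*=aG$ has the required property.

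Otherwise, some $q$ of the columns $m_j^\dagger$ form a matrix $Y$ whose determinant is nonzero on a set of positive measure. Orthogonality to $M$ means that $\operatorname{ord}_\nu(f_\ell Y)\ge1$ for all $\ell$. By (B.1), $\operatorname{ord}_\nu Y>-\infty$. After multiplying $Y$ by a power of $w$, both $Y$ and all $f_\ell Y$ have nonnegative order.

For almost every $y$, their slices belong to the Hardy space $H^2$ and extend to the unit disc. On $r<|w|<1$, the extension of $f_\ell Y$ is $f_\ell$ times that of $Y$, because the Laurent coefficients agree. Hence
$$(\det Y)f_\ell=(f_\ell Y)\operatorname{adj}Y$$
extends holomorphically to the disc.

For a set of $y$ of positive measure, $\det Y(\cdot,y)\not\equiv0$. It then has finitely many zeros in $|w|\le r$. The polynomial with these zeros cancels the poles of every $f_\ell(\cdot,y)$, so $\mathcal F$ is $\nu$-finite. ∎

**Proof of Theorem 4.1.** The implications (iii) ⇒ (ii) ⇒ (i) are immediate.

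Suppose that $\mathcal F$ is $\nu$-finite, and put $\gamma=PG^{-1}$, with $P$ from Lemma A.1. Then $\gamma^{\pm1}\in\mathcal A$ and $\operatorname{ord}_\nu(b_\ell\gamma)\ge0$. By Lemma A.3(i), write $\gamma^{-1}(\gamma^{-1})^\dagger=\Phi\Phi^\dagger$. The matrix $\gamma\Phi\in\mathcal A$ is unitary. Thus $c_\ell=b_\ell\gamma\Phi$ and $v=(\gamma\Phi)^{-1}(L)u$ satisfy (iii).

If $\mathcal F$ is not $\nu$-finite, Lemma B.1 gives $\eta$, and (i) fails. When $q=1$, $a_*$ is unimodular, so $\eta$ and $u$ have the same closed span. ∎

In particular, **$\nu$ is regular if and only if $\mathcal F$ is $\nu$-finite.**

**Proof of Corollary 4.2.** The observed past is contained in $\mathcal H^\nu_{-t}\oplus\overline{\operatorname{span}}(\xi)$. In the regular case this gives
$$\operatorname{Var}(\Pi_{n,t}\chi_{\ell0})\le\sum_{\langle k,\nu\rangle\ge t}\|c_{\ell,k}\|^2,$$
and (i) follows from Theorem 4.1(iii).

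For (ii), take a subsequence $b_{j_i}\to b_\ell$. Then $N^{-1}\sum_{i\le N}x_{j_is}\to\chi_{\ell s}$, because the idiosyncratic average has variance $O(1/N)$. Hence $\mathcal H^\nu_{-t}$ lies in the closure of the increasing ranges of the $\Pi_{n,t}$. Now apply the last part of Theorem 4.1. ∎

## Appendix C. Proof of results of Sections 5 and 2

**Proof of Theorem 5.1.** Suppose that the $\nu_i$ are regular. Take $g$ from Lemma A.2, and put $\gamma=e^gG^{-1}$. For each $i$,
$$b_\ell\gamma=e^{g-g_{\nu_i}}\cdot e^{g_{\nu_i}}f_\ell .$$
The first factor has nonnegative $\nu_i$-order. By Lemma A.1, the order of the second is bounded below uniformly in $\ell$. This gives (1).

Conversely, assume (1). Every element of $\mathcal H^{\nu_i}_{-t}$ corresponds to a row $a$ with $\operatorname{ord}_{\nu_i}(a\gamma)\ge t-R$. If this holds for all $t$, then $a=0$. ∎

**Proof of Corollary 5.2.** Part (i). If $\nu=\sum a_i\nu_i$ with $a_i\ge0$ and $\nu_i$ regular, then (1) gives $\operatorname{ord}_\nu c_\ell\ge-R\sum a_i$. So $\nu$ is regular by Theorem 5.1.

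Part (ii). Necessity follows from Theorem 4.1. For sufficiency, take $\gamma$ and $R$ from Theorem 5.1, and choose an integer point $\kappa$ in the interior of $K$. Apply Lemma A.3(ii) to $\gamma^{-1}(\gamma^{-1})^\dagger$. Then $\gamma\Phi$ is unitary, and the coefficients of each $b_\ell\gamma\Phi$ are supported on $K$. Take $v=(\gamma\Phi)^{-1}(L)u$.

Part (iii). The alternatives are exclusive. If the second fails, every unit vector $e$ satisfies $\langle e,\nu\rangle<0$ for some regular $\nu$. By compactness of the sphere, there are regular $\nu_1,\dots,\nu_m$ and $\epsilon>0$ such that
$$\min_i\langle k,\nu_i\rangle\le-\epsilon|k|\quad\text{for all }k.$$
The loadings in (1) are then supported on $|k|\le R/\epsilon$. By Theorem 5.1, every direction is regular. ∎

**Proof of Proposition 2.1.** Almost surely, both models satisfy Assumptions 3.1 and 3.2 and have recurrent loadings. We have $p_0=1$ and $\operatorname{ord}_\nu p_j=j\delta$, where
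$$\delta=\nu_3-\max(|\nu_1|,|\nu_2|)\ \text{ in Model I},\qquad\delta=-\max_i|\nu_i|\ \text{ in Model II}.$$
If $\delta\ge0$, the given representation is one-sided, so $\nu$ is regular.

Let $\delta<0$. If a function $m$ is orthogonal to all loadings, the holomorphic function $\alpha\mapsto\sum_j\alpha^j\langle p_j,m\rangle$ on the unit disc vanishes at every $\alpha_\ell$. It therefore vanishes identically. So all $p_j$ lie in the closed span of the loadings.

If $\nu$ were regular, (1) would give $\operatorname{ord}_\nu(p_j\gamma)\ge-R$ for all $j$. Taking $j=0$ shows that $\operatorname{ord}_\nu\gamma$ is finite. Orders add, since the lowest coefficients are nonzero analytic functions of $y$. Thus $j\delta+\operatorname{ord}_\nu\gamma\ge-R$ for all $j$, a contradiction. Corollary 4.2 completes the proof. ∎

## Appendix D. Proof of results of Section 6

We have $u_0=B^+(L)(\chi_{10},\dots,\chi_{n_00})^\top$ with $B^+\in\mathcal A$. Truncating this filter shows that $q-\pi_\nu(t)$ decays geometrically as $t\to-\infty$. So $h$ is well defined.

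**Proof of Theorem 6.1.** Part (i). If $\nu$ is not regular, projecting on the span of $\eta$ gives $\pi_\nu(t)\ge\int\|a_*\|^2=1$ for all $t$. Hence $h(\nu)=\infty$.

Let $\nu$ be regular, with $P$ as in Lemma A.1. Let $\mathcal F'$ be the family of $q\times q$ minors of the matrix with rows $f_\ell$. It is $\nu$-finite, because $P^q$ cancels its poles. Let $P'$ and $g'_\nu$ be the objects that Lemma A.1 attaches to $\mathcal F'$. Define the integer
$$o(\nu)=\min_{\phi\in\mathcal F'}\operatorname{ord}_\nu(e^{g'_\nu}\phi).$$
We show that $h(\nu)=-o(\nu)$.

Let $\mathcal O$ be the ring of functions of $w$ holomorphic near the closed unit disc. It is a principal ideal domain. For almost every $y$, the functions $w^{-o(\nu)}e^{g'_\nu}\phi$ belong to $\mathcal O$. They have no common zero in the closed disc:

- At $w=0$, this follows from the definition of $o(\nu)$.
- At a nonzero root of $P'$, it follows from Lemma A.1(ii).
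- At any other point, it follows from (B.1) and the Cauchy–Binet formula, which express $1$ as a combination of minors with Laurent polynomial coefficients.

Fix such a $y$. The rows $f_\ell(\cdot,y)$ generate a submodule of $P^{-1}\mathcal O^q$ of rank $q$. It is free; let the rows of $E$ be a basis. By Cauchy–Binet, $\det E$ generates the same $\mathcal O$-module as the minors. Hence $w^{-o(\nu)}e^{g'_\nu}\det E$ is a unit of $\mathcal O$. So $\det E$ has no zero on the circle and has winding number $o(\nu)$.

Apply Lemma A.3(i), with $d=1$, to write $(EG)(EG)^\dagger=\Phi\Phi^\dagger$. Then
$$U=\Phi^{-1}EG=\sum_jU_jw^j$$
is unitary and analytic on the circle. Its determinant has winding number $o(\nu)$, because $\det\Phi$ and $\det G$ have winding number zero.

The closed span of $\{w^jb_\ell(\cdot,y):j\ge t\}$ has the rows of $w^jU$, $j\ge t$, as an orthonormal basis. By (F4), $\pi_\nu(t)$ is the integral over $y$ of $\sum_{j\ge t}\|U_{-j}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\sum_j\|U_j\|_F^2=q$, the slice at $y$ contributes to $h(\nu)$ the amount
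$$\sum_jj\|U_{-j}\|_F^2=-\frac1{2\pi i}\oint\operatorname{tr}(U^{-1}\,dU)=-o(\nu). \tag{D.1}$$
Tonelli's theorem, applied to each series in Definition 6.1, gives $h(\nu)=-o(\nu)$.

Part (ii). We may assume that all $\nu_i$ are regular, and then so is $\nu$. Apply Lemma A.2 to $\mathcal F'$ and the directions $\nu,\nu_1,\dots,\nu_m$, obtaining $g'$. Let $\Lambda$ be the union of the coefficient supports of $e^{g'}\phi$, $\phi\in\mathcal F'$.

For each of these directions $\mu$, multiplication by $e^{g'-g'_\mu}$ preserves $\mu$-order, since both it and its inverse have nonnegative order. Hence
$$h(\mu)=\sup_{k\in\Lambda}\langle-k,\mu\rangle .$$
The right-hand side is sublinear in $\mu$, which proves (ii).

Part (iii). Let $u'$ be other shocks, with loadings $b'_\ell$. A left inverse of a finite block of these loadings gives $u'=V(L)u$ with $V\in\mathcal A$. The matrix $V$ is unitary, and $b'_\ell=b_\ell V^{-1}$. So $U$ is replaced by $UV^{-1}$ in (D.1). This adds $\langle\kappa,\nu\rangle$, where $\kappa$ is the vector of winding numbers of $\det V$.

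Part (iv). If $q=1$, then $\mathcal F'=\mathcal F$. For $\nu=\nu_i$, the function $E$ equals $w^{-h(\nu)}e^{-g}$ up to a unit of $\mathcal O$, where $g$ is as in the proof of Theorem 5.1. Thus $EG$ equals $w^{-h(\nu)}\gamma^{-1}$ up to a unit. The claim follows from (F4). ∎

## Appendix E. Proof of results of Section 7

We construct continuous functions $\beta_0,\beta_1,\dots$ with $\sup|\beta_j|\le1$ and $\beta_0$ a positive constant. We put $b_\ell=\beta_j$ when $\ell$ is an odd multiple of $2^j$, and add orthonormal idiosyncratic noise. The loadings are then recurrent, and
$$\lambda^\chi_{n1}/n\to\sum_j2^{-j-1}|\beta_j|^2$$
uniformly. This gives the last assertions of the theorem.

If $\mathcal S$ contains every direction, take all $\beta_j$ equal to a small constant. Otherwise, list all directions as $\mu_1,\mu_2,\dots$. Choose a sequence $\nu_1,\nu_2,\dots$ of directions outside $\mathcal S$ in which each such direction occurs infinitely often.

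**Proof of Theorem 7.1(i).** We use pure lags, as in the deterministic example of Gersing (2024). By convexity and Farkas' lemma, there is $k_j\in\mathbb Z^d$ such that
$$\langle k_j,\nu_j\rangle\le-j,\qquad\langle k_j,\mu_i\rangle\ge0\quad\text{for all }i\le j\text{ with }\mu_i\in\mathcal S.$$
Take $\beta_0=1$ and $\beta_j=2^{-|k_j|}z^{k_j}$. Each $\mathcal H^\nu_t$ is spanned by a set of the variables $u_s$. So $\nu$ is regular exactly when $\inf_j\langle k_j,\nu\rangle>-\infty$, that is, when $\nu\in\mathcal S$. ∎

**Proof of Theorem 7.1(ii).** Choose $k_j\in\mathbb Z^d$ with $\langle k_j,\nu_j\rangle=-1$. Since $d\ge2$, there is a nonzero integer vector $\kappa_j\perp\nu_j$ such that
$$|\langle\kappa_j,\mu_i\rangle|>|\langle k_j,\mu_i\rangle|\quad\text{for all }i\le j\text{ with }\mu_i\ne\pm\nu_j. \tag{E.1}$$
For $j\ge1$, put $r_j=1-2^{-j}$ and
$$Q_j=(1-r_jz^{\kappa_j})(1-r_jz^{-\kappa_j}),\qquad P_j=Q_j-8^{-j}z^{k_j}.$$
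On the torus, $Q_j\ge4^{-j}$ and $|P_j/Q_j-1|\le2^{-j}$. Hence $1/P_j\in\mathcal A$.

Take $\beta_0=\delta_0$ and $\beta_j=\delta_j/P_j$. Each $1/P_j$ has geometrically decaying coefficients, and $\omega$ is subexponential. Sufficiently small $\delta_j>0$ therefore ensure $|\beta_{j,k}|\le\omega(|k|)$ and $\sup|\beta_j|\le1$.

*Directions outside $\mathcal S$.* Let $\nu\notin\mathcal S$, and use adapted coordinates. For the infinitely many $j$ with $\nu_j=\nu$,
$$P_j=Q_j(y)\bigl(1-w_j(y)/w\bigr),\qquad0<|w_j(y)|\le2^{-j}.$$
Let $m(L)u_0$ be orthogonal to $\mathcal H^\nu_0$, and put $Y=\bar m$. Then $Y$ and all $Y/P_j$ have order at least one. For almost every $y$, their slices extend to the disc, and $Y(\cdot,y)$ vanishes at each of these $w_j(y)$. These zeros accumulate at the origin, so $Y=0$. Thus $\mathcal H^\nu_0$ is the whole closed span of $u$, and $\nu$ is not regular.

*Directions in $\mathcal S$.* Let $\mu=\mu_i\in\mathcal S$, and use coordinates adapted to $\mu$. Let $I_j(\cdot,y)$ be the finite Blaschke product over the zeros of $P_j(\cdot,y)$ in $0<|w|<1$, normalized by $I_j(0,y)>0$. It is measurable in $y$. The coefficient of $w^0$ in $P_j$ is nonzero for almost every $y$, so $I_j/P_j$ is holomorphic near the closed disc. Therefore $\operatorname{ord}_\mu(I_j\beta_j)\ge0$.

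Let $j\ge i$, and note that $\mu\ne\nu_j$. If $\mu=-\nu_j$, then $P_j(\cdot,y)$ has no zero in the disc, and $I_j=1$. Otherwise, (E.1) shows that the lowest coefficient of $P_j$ in $w$ has modulus $r_j$. It also shows that $\log Q_j$ has mean zero in $w$. Jensen's formula gives
$$-\log I_j(0,y)=\int_{\mathbb T}\log|P_j(\cdot,y)|-\log r_j\le\log\frac{1+2^{-j}}{1-2^{-j}} .$$
These bounds are summable. For $i\le N<N'$, it follows that
$$\Bigl\|\prod_{j\le N'}I_j-\prod_{j\le N}I_j\Bigr\|_{L^2}^2=2-2\int\prod_{N<j\le N'}I_j(0,y)\,dy\longrightarrow0\quad\text{as }N\to\infty.$$
The products therefore converge to a unimodular function $I_\infty$, and $\operatorname{ord}_\mu(I_\infty\beta_j)\ge0$ for all $j\ge0$. With the white noise $v=\overline{I_\infty}(L)u$, we obtain the one-sided representation $\chi_\ell=(b_\ell I_\infty)(L)v$. Hence $\mu$ is regular. ∎
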